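# The Additive Cost of Wide Sub-Bit Convolutions: When a Feature Map Costs One Pixel

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Kernel Selection (Sparks) draws the kernels of a binary convolution from $n$ codewords, and accelerates inference by looking up and summing codeword responses. We determine how far its operation count can be lowered for wide layers. We fix the kernel size and the sub-codebook, let the number $C$ of input and output channels grow, and count the additions needed for exact linear evaluation with hard-wired weights. Such a layer stores $S=C^2\log_2 n$ bits, and the Sparks procedure spends about $PC^2$ additions on $P$ output pixels.

We show that $(1+o(1))S/\log_2 S$ additions suffice for **the entire feature map** when $P=C^{o(1)}$, in depth three. Almost every layer needs this many for a single pixel. The order $S/\log S$ remains attainable up to $P=C^{0.12}$ if depth is unrestricted. We also prove a converse: for almost every layer and every fixed depth $d$, handling $C^\beta$ pixels, $0<\beta<1$, raises the leading constant to at least $1+\beta/(3d)$. Thus, at any fixed depth $d\ge3$, a feature map costs asymptotically one pixel exactly when $P=C^{o(1)}$.

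## 1. Introduction

A compressed network is judged both by the bits it stores and by the operations it performs. Sparks, proposed by Wang et al. [1], reduces both relative to a Binary Neural Network (BNN). Each $K\times K$ kernel is replaced by an index into a sub-codebook of size $n$. At inference, every input channel is convolved with every codeword, and each output is assembled from these responses. The storage count is optimal for unrestricted indices, but [1] gives no lower bound on the operation count.

That count is proportional to the number of pixels, although all pixels use the same weights. Fast matrix multiplication is the natural way to exploit this repetition. However, it multiplies by linear combinations of kernels, which leave the sub-codebook and take more bits to describe. The advantage of kernel selection is then lost.

We resolve this conflict with a reduction in which all but a vanishing fraction of the work uses *unmodified* blocks of the index table. Each block is applied to just one vector, even when there are polynomially many pixels, within the range given in §3.2. For $C$ channels and $C^{o(1)}$ pixels, the total cost matches the single-pixel counting bound, including its leading constant.

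It is then natural to ask whether the same constant survives on larger feature maps. Counting all circuits cannot settle this, since more pixels add no information about the weights. In §3.3 we count only circuits that apply the *same* matrix at many pixels. This gives a strictly larger lower bound at every fixed depth, and shows that the range $C^{o(1)}$ cannot be enlarged there.

All results are asymptotic in $C$, with $K$ and $n$ fixed. They concern exact linear evaluation, and do not assert a speed-up at present network widths.

## 2. Related Work

**Lookup-based inference.** Hubara et al. [2] noted that repeated binary kernels save work, and Wu et al. [3] precomputed responses to quantized sub-vectors. SNN [4] and Sparks [1] enforce repetition through a small kernel codebook. In these schemes, an output is computed only from its own receptive field.

**One fixed matrix and one vector.** Lupanov [5], Nechiporuk [6] and Pippenger [7] established costs of the form "description length divided by its logarithm". Ali and Lefkimmiatis [8] recently discussed this limit for quantized networks. Our Lemma 1 adapts the Lupanov–Nechiporuk construction, and Lemma 3 is the classical counting argument. Neither is claimed as new.

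**One fixed matrix and many vectors.** Uhlig [9] showed that many copies of a Boolean function can be computed at the worst-case cost of one. Savings for linear maps through matrix multiplication go back to Paul [10]. For an $N\times N$ matrix, Brockett and Dobkin [11] handle logarithmically many vectors with $N^2+o(N^2)$ multiplications. Coppersmith [12] handles $N^{0.172}$ vectors with $O(N^2\log^2N)$, and Lee [13] recently removed the logarithmic factors. These counts include at least one multiplication per matrix entry, whereas our target is $O(1/\log N)$ additions per entry.

The closest technical work is by Alman and Vassilevska Williams [14], who prune a tensor power of Schönhage's identity [15] to compute selected entries of a thin product. The tensor identity behind Lemma 2, the separation of its terms into two kinds, and the exponent $0.1204$ come from their work. We use the identity in transposed form and apply it twice, so that each codebook block is used only once.

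**Lower-bound tools.** Lemma 4 is an anti-concentration estimate in the manner of Halász [16]. Deleting wires at the price of a low-rank error is an idea of Valiant [17]. To our knowledge, their combination in Theorem 2(c) is new.

## 3. The Cost of a Sub-Bit Layer

We first express a layer as a selection matrix. We then share its evaluation across pixels, and finally bound what sharing can achieve. All proofs are in Appendix A.

### 3.1. Layers as Selection Matrices

Logarithms are binary unless a base is shown. Fix $K$ and a sub-codebook $\mathbb U\subseteq\{\pm1\}^{K\times K}$ with $|\mathbb U|=n\ge2$. A *layer* assigns a codeword to each of $C\times C$ channel pairs. There are $2^S$ layers, where
$$S=C^2\log n .$$
We use stride one and no padding. The output has $P=HW$ pixels. At each pixel the layer applies its weight matrix $\mathbf W\in\{\pm1\}^{C\times K^2C}$ to a $K\times K$ window of all input channels. Limits are taken as $C\to\infty$, and *almost every* means all but a vanishing fraction of the layers.

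A *circuit* is an acyclic graph whose gates compute signed sums of earlier nodes. Repeated wires are allowed. A gate with $f$ incoming wires costs $\max(f-1,0)$ additions, and the *depth* is the length of the longest path. The circuit may depend arbitrarily on the layer, and must return all $CP$ pre-activations exactly. By linearity, correctness on binary inputs is equivalent to correctness on all inputs. As in the accumulation count of [1], word length is not charged.

A *selection matrix of order $b$* is a $0/1$ matrix with $b$ rows and columns indexed by $(c,u)\in[b]\times[n]$, in which every row has exactly one $1$ for each $c$. Restricting it to $b'$ rows and $b'$ values of $c$ gives a selection matrix of order $b'$. We call this a *block*.

**Property 1.** *After $O(CP)$ additions, evaluating a layer amounts to multiplying one selection matrix of order $C$ by $P$ vectors.*

Indeed, entry $(c,u)$ of each vector is the response of channel $c$ to codeword $u$ at that pixel. This is the precomputation in [1]. A single product can then be accelerated by tables.

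**Lemma 1.** *Let $g\le b$ be integers with $g\to\infty$. Every selection matrix of order $b$, and every $b\times b$ matrix with entries in $\{0,1\}$, has a circuit with three successive levels of gates. The first and third levels receive $O(bg)$ wires, and the second receives at most*
$$(1+o(1))\frac{b^2\log n}{2\log g}.$$

### 3.2. Sharing across Pixels within the Codebook

The next lemma reduces a product with many vectors to products with smaller matrices. Most of these matrices are original blocks.

**Lemma 2.** *For integers $1\le r\le m$ and $L\ge10m$, put*
$$s=3^{L-m}\Big\lfloor\sqrt{\tbinom Lm}\Big\rfloor,\qquad Q=(9m+1)^{r-1},\qquad R=4s^2\sum_{j=r}^m\Big(\frac{9m}{L-m}\Big)^j(1+j\log L).$$
*A selection matrix of order $sb$ can be multiplied by $4^m$ vectors through a linear encoding, the following products, and a linear decoding:*

- *at most $Q$ matrix–vector products with each of its $s^2$ blocks of order $b$;*
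- *at most $nR$ matrix–vector products with $b\times b$ matrices whose entries are in $\{0,1\}$.*

*Encoding and decoding cost $O(nb(L10^L+s^2Q+R))$ additions. Each encoded entry is a signed sum of at most $3^L$ input entries. Each entry of a product enters the outputs with integer coefficients whose absolute values sum to at most $6^L$.*

Choosing $r=1$ uses each block once, but our bound on $R/s^2$ then becomes small only when $L/m$ grows. This would not reach polynomially many pixels. We therefore first take $r\approx\log m$, which leaves only $2^{O((\log\log C)^2)}$ vectors per block. A second application, with $r=1$, reduces this number to one.

**Theorem 1.** *Fix $\beta>0$, suppose $P\le C^\beta$, and let $\kappa=5\log_4 10=8.304\ldots$*

*(a) If $\beta<1/22$, every layer has a depth-three circuit of cost at most*
$$\Big(\frac1{1-22\beta}+o(1)\Big)\frac S{\log S}.$$

*(b) If $\beta<1/\kappa=0.1204\ldots$, every layer has a circuit of cost at most*
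$$\Big(\frac1{1-\kappa\beta}+o(1)\Big)\frac S{\log S}.$$

### 3.3. Limits of Sharing

We prove the lower bounds modulo $3$, where distinct binary kernels remain distinct. They therefore hold even if multiplication by integer constants is free.

**Lemma 3.** *Fix $0\le\beta<1$ and a matrix shape with $O(C^{1+\beta})$ rows and columns. Uniformly for $G\le2S/\log S$, at most $S^G2^{o(S)}$ matrices of this shape over $\mathbb F_3$ have circuits of cost at most $G$.*

**Lemma 4.** *Let $(v_e)_{e\in\Omega}$ be a finite family of vectors over $\mathbb F_3$ that can be partitioned into $D$ linearly independent subfamilies. For any vector $y$ and $0<z\le1$, the equation $\sum_e x_ev_e=y$ has at most*
$$z^{-k}\exp\big(\tfrac98z^2D|\Omega|\big)$$
*solutions with exactly $k$ nonzero coordinates.*

Call a circuit *local* if no path leads to an output from an input outside that output's window. The Sparks procedure is local.

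**Theorem 2.** *Each of the following holds for almost every layer.*

*(a) Every circuit costs at least $(1-o(1))S/\log S$, even when $P=1$.*

*(b) Every local circuit costs at least $(1-o(1))(P/K^2)\,S/\log S$.*

*(c) Fix $d\ge1$ and $0<\beta<1$. If $P\ge C^\beta$, every circuit of depth at most $d$ costs at least*
$$\Big(1+\frac{\beta}{3d}-o(1)\Big)\frac S{\log S}.$$

Part (c) is the main lower bound. Its proof examines the most expensive level of the circuit, where each wire contributes a matrix of rank at most one. One set of these wires has low total rank, so deleting it leaves the weights almost determined. The remaining wires are strongly constrained, because together they must produce the same matrix at every pixel. Whichever set is large, the layer has a shorter description than ordinary counting gives.

Applying Theorem 1(a) with arbitrarily small $\beta$, together with Theorem 2(a) and (c), yields the threshold.

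**Corollary 1.** *Fix $d\ge3$. The optimal cost at depth at most $d$ is $(1+o(1))S/\log S$ for almost every layer if and only if $P=C^{o(1)}$. In this range, unrestricted depth has the same asymptotic optimum.*

## 4. Comparisons with Existing Schemes

The table lists leading terms for the whole feature map.

| Scheme | Pixels | Additions |
|---|---|---|
| Direct convolution | any | $K^2PC^2$ |
| Sparks lookup [1] | any | $PC^2$ |
| Tables at each pixel [5, 6] | any | $PS/\log S$ |
| Theorem 1(b) | $P\le C^\beta$, $\beta<1/\kappa$ | $S/((1-\kappa\beta)\log S)$ |
| Theorem 1(a) | $P=C^{o(1)}$ | $S/\log S$ |
| Lower bound, almost every layer | any | $S/\log S$ |

**Room for improvement.** For almost every layer, local circuits improve on the Sparks procedure by a factor $\Theta(\log C)$ and no more. For $P=C^{o(1)}$, general circuits improve on it by the factor $(2+o(1))P\log C/\log n$, and this is optimal.

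**What kernel selection buys.** A standard BNN is the case $n=2^{K^2}$. For $P=C^{o(1)}$, the ratio between the optimal costs of almost every Sparks layer and almost every BNN layer therefore tends to
$$\frac{\log n}{K^2}.$$
This is exactly the storage ratio. It equals $5/9$ for the 0.56-bit model. By contrast, the ratio of the two operation counts in [1, §3.4] tends to $1/(2K^2)$ for every $n$, including the full codebook. For wide layers, that ratio measures the benefit of lookup over direct evaluation, and is insensitive to the size of the sub-codebook.

## 5. Conclusion

For almost every wide sub-bit layer, the optimal number of additions on $C^{o(1)}$ pixels is asymptotically its storage divided by the logarithm of its storage. Three levels of gates attain this value. At fixed depth, polynomially many pixels force a larger leading constant.

# Appendix

## A. Proofs

### A.1. Proof of Lemma 1

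Let $k=\lfloor\log_n(g/\log g)\rfloor$. Divide the values of $c$ into $\lceil b/k\rceil$ strips of size at most $k$. Divide the rows into $\lceil b/g\rceil$ groups of size at most $g$.

For each strip, the first level computes the sum for every possible choice of one index $u$ per value of $c$. This takes at most $\lceil b/k\rceil kn^k=O(bg)$ wires.

The second level has an accumulator for every set of one or two rows within a group. For each strip and group, pair up rows that make the same choices on that strip. At most $n^k$ rows remain unpaired. Send the appropriate table entry to the accumulator of each pair or unpaired row. The number of wires is at most
$$\Big\lceil\frac bk\Big\rceil\frac{b+\lceil b/g\rceil n^k}{2}=(1+o(1))\frac{b^2\log n}{2\log g}.$$

At the third level, each row sums the at most $g$ accumulators containing it.

A $0/1$ matrix is covered by letting each row select between $0$ and the $c$-th input. ∎

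### A.2. Proof of Lemma 2

**The identity.** Take *outer* variables $x_i,y_i$ for $i\in[3]$ and *inner* variables $x_{ij},y_{ij}$ for $i,j\in[2]$. Define
$$
\hat x=\begin{pmatrix}x_{11}&x_{12}&0\\x_{21}&x_{22}&0\\-x_{11}-x_{21}&-x_{12}-x_{22}&0\end{pmatrix},\qquad
\hat y=\begin{pmatrix}y_{11}&y_{12}&-y_{11}-y_{12}\\y_{21}&y_{22}&-y_{21}-y_{22}\\0&0&0\end{pmatrix}.
$$
For the ten symbols of $\Sigma=\{0\}\cup[3]^2$, set
$$\varphi_{ij}=x_i+\hat x_{ij},\quad \psi_{ij}=y_j+\hat y_{ij},\quad \varphi_0=-\sum_i x_i,\quad \psi_0=\sum_j y_j .$$
Each form has at most three terms. The columns of $\hat x$ and the rows of $\hat y$ sum to zero, so
$$\sum_{\sigma\in\Sigma}\varphi_\sigma\psi_\sigma=\sum_{i,j\in[2]}x_{ij}y_{ij}.\tag{1}$$

For $\sigma\in\Sigma^L$, let $\varphi_\sigma$ and $\psi_\sigma$ be the tensor products of the corresponding forms. Their variables are indexed by words of length $L$ over three outer and four inner letters. Set a variable to zero unless its word has exactly $m$ inner letters.

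Write a surviving variable as $x_{T,i,k}$ or $y_{T,j,k}$. Here $T\subseteq[L]$ is the set of inner positions, $k\in[4]^m$ lists the inner letters, and $i,j\in[3]^{L-m}$ list the outer letters. For every $T,i,j$,
$$\sum_{\sigma:\ \sigma|_{T^c}=(i,j)}\varphi_\sigma\psi_\sigma=\sum_kx_{T,i,k}\,y_{T,j,k}.\tag{2}$$
To verify this, apply (1) at each position of $T$. Both variables of every resulting monomial then already have $m$ inner letters. Outside $T$, only the outer terms can survive.

**Substitution.** Let $h=\lfloor\sqrt{\binom Lm}\rfloor$. Divide the $s\times s$ array of blocks into $h\times h$ tiles of side $3^{L-m}$, and assign a different $m$-set $T$ to each tile. Let $A_{T,(i,j)}$ be the block in row $j$ and column $i$ of tile $T$.

For $x_{T,i,k}$, substitute the segment of the $k$-th input vector belonging to this block column. Keep the $y$'s formal, and identify those that refer to the same block row and the same $k$. Unassigned sets $T$ are omitted and their variables are set to zero.

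Let $Z(\sigma)$ be the set of positions where $\sigma$ is $0$. Multiplying (2) by $A_{T,(i,j)}$ and summing shows that the required outputs are the coefficients of the $y$'s in
$$\sum_\sigma\Big(\sum_{T\supseteq Z(\sigma)}A_{T,\sigma|_{T^c}}\Big)\varphi_\sigma(x)\,\psi_\sigma(y).\tag{3}$$
Only words with $|Z(\sigma)|\le m$ contribute. Call $m-|Z(\sigma)|$ the *order* of such a word.

**Orders below $r$.** Multiply each block in the inner sum of (3) separately by $\varphi_\sigma(x)$. A given block occurs in $\binom m\ell9^\ell$ words of order $\ell$. It is therefore used at most $\sum_{\ell<r}(9m)^\ell\le Q$ times.

**Orders $\ell\ge r$.** Form the inner sum of (3) in advance. Its entries are nonnegative integers bounded by
$$\binom{L-m+\ell}{\ell}\le\min(L^\ell,2^L).$$
Expand these entries in binary, and split each resulting $b\times nb$ matrix into $n$ square matrices. This gives at most $n(1+\ell\log L)$ products with $0/1$ matrices. The number of words of order $\ell$ is
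$$\binom L{m-\ell}9^{L-m+\ell}\le\binom Lm9^{L-m}\Big(\frac{9m}{L-m}\Big)^\ell\le4s^2\Big(\frac{9m}{L-m}\Big)^\ell.$$
Hence there are at most $nR$ such products in total.

**Encoding and decoding.** Compute all $\varphi_\sigma(x)$ by transforming one tensor position at a time. Each of the $L$ stages takes $O(10^L)$ additions of vectors of length $nb$. The coefficients of the $y$'s are extracted in the same way, using the transposed map for $\psi$. Reassembling the inner sums takes $O(s^2Q+nR)$ additions of vectors of length $b$, with Horner's rule for the binary expansions.

Finally, the coefficients of each $\varphi_\sigma$ and each $\psi_\sigma$ have absolute sum at most $3^L$. Each binary digit has weight at most $2^L$. This gives the two coefficient bounds. ∎

### A.3. Proof of Theorem 1

Fix $\varepsilon>0$ with $\kappa\beta(1+2\varepsilon)<1$. We use Lemma 2 with two sets of parameters:
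$$
\begin{aligned}
m_1&=\lceil\beta\log_4C\rceil,& L_1&=\lceil10(1+\varepsilon)m_1\rceil,& r_1&=\lceil\log m_1\rceil,\\
m_2&=\lceil(\log\log C)^3\rceil,& L_2&=m_2^2,& r_2&=1.
\end{aligned}
$$

**Parameter estimates.** In the first round, $9m_1/(L_1-m_1)\le\delta:=9/(9+10\varepsilon)<1$. Thus
$$R_1/s_1^2=O(\delta^{r_1}r_1\log L_1)=o(1).$$
Also $\log Q_1=O((\log\log C)^2)$, so $Q_1\le4^{m_2}$ for large $C$. In the second round,
$$Q_2=1,\qquad R_2/s_2^2=O(\log m_2/m_2)=o(1),\qquad s_2^2\le10^{L_2}=C^{o(1)}.$$

The largest term in the expansion of $(1+9)^{10m}$ is $\binom{10m}m9^{9m}$. Consequently
$$\frac{10^{10m_1}}{4(10m_1+1)}\le s_1^2\le10^{L_1},$$
which gives
$$C^{\kappa\beta-o(1)}\le s_1\le C^{\kappa\beta(1+\varepsilon)+o(1)}.\tag{4}$$

**The reduction.** Apply Property 1 and put $b=\lceil C/(s_1s_2)\rceil$. Pad the selection matrix to order $s_1s_2b=(1+o(1))C$, using arbitrary indices and zero inputs. Missing vectors are also filled with zeros.

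Apply the first round to this matrix, and the second round to each of its $s_1^2$ blocks. Split each $0/1$ matrix from the first round into $s_2^2$ matrices of size $b\times b$. There remain at most $(s_1s_2)^2$ products with original blocks and $o((s_1s_2)^2)$ products with $0/1$ matrices. Each involves just one vector. Their total number is at most
$$(1+o(1))(C/b)^2.\tag{5}$$

By (4), all the work outside these products costs at most
$$O(C^{1+\beta})+C^{o(1)}\,b\,10^{L_1}\le C^{1+\kappa\beta(1+2\varepsilon)+o(1)}=o(S/\log S).$$

**Part (b).** Use Lemma 1 for each product, with $g=\lfloor b/\log^2b\rfloor$. By (5), the total cost is at most $(1+o(1))S/(2\log b)$. By (4),
$$2\log b\ge(1-\kappa\beta(1+\varepsilon)-o(1))\log S.$$
Since $\varepsilon$ can be arbitrarily small, part (b) follows.

**Part (a).** Take $\varepsilon=10^{-3}$. Then $\kappa(1+\varepsilon)<9$ and $10(1+\varepsilon)\log_46<12.95$. Use Lemma 1 with
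$$g=\lfloor bC^{-13\beta}\rfloor\ge C^{1-22\beta}.$$
All second levels together receive at most $(1+o(1))S/((1-22\beta)\log S)$ wires. All first and third levels together receive $O(C^{2-13\beta})$ wires.

Substitute the codeword responses and both encodings directly into the first-level gates. Likewise, use both decodings to connect the accumulators directly to the layer's outputs. The resulting circuit has depth three. By Lemma 2, each first- or third-level wire is replaced by at most
$$K^26^{L_1+L_2}\le C^{12.95\beta+o(1)}$$
wires. These levels therefore cost at most $C^{2-0.05\beta+o(1)}=o(S/\log S)$. ∎

**Remark.** Identity (3) holds for arbitrary blocks. Omit the binary expansions and evaluate the products in (5) directly. For fixed $\beta<1/\kappa$, this gives a bilinear algorithm over any field that multiplies an $N\times N$ matrix by $\lfloor N^\beta\rfloor$ vectors with $(1+o(1))N^2$ multiplications.

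### A.4. Proof of Lemma 3

Over $\mathbb F_3$, call a circuit *reduced* if it has no parallel wires, every gate has at least two incoming wires, and different gates compute different linear forms. Each output is specified as zero or as a signed node.

Every circuit can be reduced without increasing its cost or depth. To do so, repeatedly merge parallel wires, discard zero coefficients, and substitute gates of fan-in at most one. When two gates compute the same form, keep one of smaller or equal depth.

A reduced circuit with $a$ gates and $e$ wires costs $e-a$. If this is at most $G$, then $a\le G$ and $e\le2G$. Put
$$X=\lceil5S/\log S\rceil=\Theta(C^2/\log C).$$
For large $C$, there are at most $X$ nodes and at most $X$ wires. We will use
$$k!\ge X^k\exp(-X),\qquad (\log C)^{O(X)}=2^{o(S)}.$$
The number of ways to choose $k\le X$ signed wires among $Y$ positions is at most
$$\frac{(2Y)^k}{k!}\le2^{O(X)}(Y/X)^k.\tag{6}$$

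The outputs can be specified in $(2X+1)^{O(C^{1+\beta})}=2^{o(S)}$ ways. Taking $Y=X^2$ in (6), we obtain at most $X^e2^{o(S)}$ circuits with gates labelled $1,\dots,a$.

The $a!$ labellings of a reduced circuit are distinct, because its gates compute distinct forms. The number of matrices is therefore at most $X^{e-a}2^{o(S)}$. Sum over the polynomially many pairs $(a,e)$ and use $X\le S$. ∎

### A.5. Proof of Lemma 4

Let $\omega$ be a primitive complex cube root of unity, and let $\xi$ be a uniformly random linear functional. Put $Y_e=\omega^{\xi(v_e)}+\omega^{-\xi(v_e)}\in\{-1,2\}$. Write $|x|$ for the number of nonzero coordinates of $x$. Fourier inversion and $1+zY_e\ge0$ give
$$\sum_{x:\ \sum x_ev_e=y}z^{|x|}=\mathbb E\Big[\omega^{-\xi(y)}\prod_e(1+zY_e)\Big]\le\mathbb E\exp\Big(z\sum_eY_e\Big).$$

Within each linearly independent class $\Omega_i$, the $Y_e$ are independent and have mean zero. They lie in an interval of length three. Hölder's inequality and Hoeffding's lemma bound the last expectation by
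$$\prod_{i=1}^D\Big(\mathbb E\exp\Big(zD\sum_{e\in\Omega_i}Y_e\Big)\Big)^{1/D}\le\exp\big(\tfrac98z^2D|\Omega|\big).$$
Keep the terms with $|x|=k$ and divide by $z^k$. ∎

### A.6. Proof of Theorem 2

**Part (a).** Restrict the circuit to one window and reduce modulo $3$. It now computes $\mathbf W$. For fixed $0<\gamma<1$, Lemma 3 shows that at most $2^{(1-\gamma)S+o(S)}$ of the $2^S$ layers have cost at most $(1-\gamma)S/\log S$.

**Part (b).** Taking every $K$-th pixel in each direction gives at least $P/K^2$ disjoint windows. Delete gates that no input reaches. By locality, no remaining gate feeds outputs at two of the chosen pixels. Apply (a) to each of these disjoint subcircuits.

**Part (c).** Choose $p=\lceil C^\beta/K^2\rceil$ disjoint windows, keep their outputs, and set all other inputs to zero. Modulo $3$, the circuit computes $I_p\otimes\mathbf W$. This matrix lies in the space
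$$\mathcal V=\{I_p\otimes B:\ B\in\mathbb F_3^{C\times K^2C}\},\qquad \dim\mathcal V=K^2C^2.$$
Fix $0<\gamma<1$ and put
$$\mu=\frac{\beta}{d(2+\beta)},\qquad G=\frac{1-\gamma}{1-\mu}\cdot\frac S{\log S},\qquad t=\frac{2G}{d(2+\beta)}.$$
Since $\mu\le1/3$, we have $G\le2S/\log S$, and the notation of A.4 applies.

We count the layers having a circuit of depth at most $d$ and cost at most $G$. For each one, fix such a circuit in reduced form. Give the inputs level $0$ and the gates levels in $[d]$, so that all wires go strictly upward. Choose a level $j$ that accounts for at least a $1/d$ fraction of the cost.

*Step 1: isolate the level.* Label the gates. The *frame* of the labelled circuit consists of $j$, the levels, the output specifications, and all wires except those entering level $j$.

The frame determines the coefficient vector $f_u$ of the form computed at each node $u$ below level $j$. For each gate $w$ at level $j$, it also determines the vector $h_w$ of coefficients with which $w$ enters the outputs. A path meets level $j$ at most once. Hence the computed matrix is
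$$M=M_0+\sum_{u,w}x_{uw}\,h_wf_u^\top,\tag{7}$$
where $M_0$ depends only on the frame and $x_{uw}\in\mathbb F_3$ records the missing wires.

*Step 2: classify the possible wires.* Put
$$\theta=\Big\lceil\frac{X\log C}{pC}\Big\rceil=O(C/p).$$
From the indexed family $(f_u)$, remove a maximal linearly independent subfamily $\theta$ times in succession. The sizes of these subfamilies are nonincreasing and sum to at most $X$. The last one spans everything that remains. Thus the remaining family has rank at most
$$X/\theta\le pC/\log C.$$
Do the same for $(h_w)$. Call a pair $(u,w)$ *residual* if $f_u$ or $h_w$ belongs to a remaining family. Any combination of the matrices $h_wf_u^\top$ over residual pairs has rank at most
$$2pC/\log C.\tag{8}$$

The other pairs fall into $\theta^2$ classes, each a product of two linearly independent families. Within a class, the matrices $h_wf_u^\top$ are therefore linearly independent. Remove at most $\dim\mathcal V$ pairs from each class so that the rest are independent modulo $\mathcal V$. Call the removed pairs *exceptional* and the rest *regular*. All these choices are made by a fixed rule depending only on the frame.

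*Step 3: count the completions of a frame.* Consider completions with $M\in\mathcal V$ that have $k_0$ residual, $k_1$ exceptional and $k_2$ regular wires.

- By (6), there are at most $2^{O(X)}X^{k_0}$ choices for the residual wires.
- There are at most $\theta^2K^2C^2=O(X^2\log^2C/p^2)$ exceptional pairs. By (6), there are at most $2^{o(S)}(X/p^2)^{k_1}$ choices for the exceptional wires.
- Once these are chosen, (7) prescribes the contribution of the regular wires modulo $\mathcal V$. Apply Lemma 4 in the quotient space, with $D=\theta^2$, $|\Omega|\le X^2$ and $z=1/(\theta\sqrt X)$. Since $\theta\sqrt X=O(X\sqrt{\log C}/p)$, the number of choices is at most
$$\exp(9X/8)(\theta\sqrt X)^{k_2}\le2^{o(S)}(X/p)^{k_2}.$$

Multiply these bounds and sum over the polynomially many triples. The number of completions with $k$ wires, at least $t$ of which are not residual, is at most
$$2^{o(S)}X^kp^{-t}.\tag{9}$$

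*Step 4: layers with many non-residual wires.* Suppose that under every labelling, at least $t$ wires entering level $j$ are not residual. Let the circuit have $a$ gates and $e$ wires, $k$ of which enter level $j$.

As in A.4, there are at most $2^{o(S)}X^{e-k}$ frames with these parameters. The choice of levels contributes only $d^{a+1}=2^{O(X)}$. Multiply by (9), and divide by the $a!$ labellings that each layer supplies. Since $p=X^{\beta/2+o(1)}$, summing over $a,e,k$ bounds the number of these layers by
$$2^{o(S)}X^Gp^{-t}\le2^{o(S)}S^{G-\beta t/2}=2^{o(S)}S^{(1-\mu)G}.\tag{10}$$

*Step 5: the remaining layers.* Otherwise, choose a labelling with fewer than $t$ non-residual wires, and delete all residual wires. Level $j$ now costs at most $t$. The new circuit therefore costs at most
$$G(1-1/d)+t=(1-\mu)G.$$
By Lemma 3, its matrix has at most $2^{o(S)}S^{(1-\mu)G}$ possible values.

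By (8), this matrix differs from $I_p\otimes\mathbf W$ by rank at most $2pC/\log C$. If two layers produce the same new matrix, then
$$p\cdot\operatorname{rank}(\mathbf W-\mathbf W')\le4pC/\log C.$$
Factoring through the rank shows that at most $3^{4(K^2+1)C^2/\log C}=2^{o(S)}$ differences satisfy this inequality. So the final bound in (10) also holds for the remaining layers.

Altogether, at most $2^{(1-\gamma)S+o(S)}$ layers have cost at most $G$ at depth at most $d$. As $\gamma$ is arbitrary and
$$\frac1{1-\mu}\ge1+\frac\beta{3d},$$
part (c) follows. ∎

## B. Discussion and Limitations

The construction requires widths far beyond those of current networks. We count additions, and do not count word length, memory traffic or the cost of compiling the circuit. The lower bounds concern linear circuits for almost every index table. A particular trained layer may have structure that makes it cheaper, and approximate or nonlinear evaluation is not covered.

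Two questions remain open here. The gap in Theorem 2(c) vanishes as the depth grows, so we have not excluded the constant $1$ for polynomially many pixels at unbounded depth. Also, Majdoddin [18] extends the method of [14] to exponent $0.172$. We have not shown that this extension preserves codebook blocks as Theorem 1(b) requires.
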